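# Specification tests of additivity in the concurrent model: a sharp roughness threshold for fractional covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Significance in the additive concurrent model can be tested without estimation or tuning parameters. This paper determines when additivity itself can be tested on those terms, with the level guaranteed for all continuous effects and all covariate laws. For completely observed fractional Brownian covariates with Hurst indices $H_1,\dots,H_p$, this is possible if and only if $\sum_jH_j<1/2$. Below the threshold, a test of martingale difference divergence type is valid in finite samples and detects every fixed continuous interaction at the root-$n$ scale. At and above it, no valid test has power greater than its level. For the model with interactions up to order $k$, the threshold is $1/(2^{k+1}-2)$.

A second result concerns Gaussian covariates with a common index, observed on an equispaced grid, when the effects are Hölder of order $\beta<1$. For tests that are valid conditionally on the covariates, it gives the exact exponent at which a given interaction, of size polynomially larger than $n^{-1/2}$, becomes detectable under the least favorable error covariance.

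## 1 Introduction

In a concurrent regression model, a response $Y(t)\in\mathbb R$ and covariates $X(t)\in\mathbb R^p$ share an argument $t\in[0,1]$ and are linked by

$$Y(t)=m(t,X(t))+\varepsilon(t).\tag{1}$$

Throughout, $m$ is continuous, $X$ and $\varepsilon$ have continuous paths, and $\varepsilon$ is independent of $X$. The sample consists of $n$ independent copies $(X_i,Y_i)$, and $X_{ij}$ is the $j$th coordinate of $X_i$.

A general $m$ is hard to estimate, so it is often taken to be additive in the covariates (Kim et al., 2018). For this formulation, Freijeiro-González et al. (2022) built significance tests from the martingale difference divergence (MDD) of Shao and Zhang (2014). Their tests need no fitted model, no error covariance and no tuning parameter. They examine one covariate at a time, so additivity is a maintained hypothesis: with independent centered covariates, $m(t,x)=x_1x_2$ satisfies their null. Those authors leave interactions for future work. They also point to the open question of where longitudinal data end and functional data begin.

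It is natural to ask whether the additive formulation can itself be checked on the same terms. For $1\le k<p$, let

$$\mathcal A_k=\Big\{m(t,x)=\sum_{S\subset\{1,\dots,p\},\,|S|=k}F_S(t,x_S):\ F_S\text{ continuous}\Big\}.$$

Thus $\mathcal A_1$ is the additive model, and $\mathcal A_k$ allows interactions up to order $k$. The problem is

$$H_0:m\in\mathcal A_k\qquad\text{against}\qquad H_a:m\notin\mathcal A_k.\tag{2}$$

A test has *level* $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ for every $m\in\mathcal A_k$ and all laws of $X$ and $\varepsilon$.

For vector data, tests of additivity were developed by Eubank et al. (1995) and Sperlich et al. (2002), among others. Minimax rates in white noise were obtained by Abramovich et al. (2009). These works rely on smooth effects or on a design with product structure. For conditional independence, Shah and Peters (2020) showed that, without restrictions of some kind, valid tests have no power. In functional data, the effect of the sampling frequency has been studied for estimating a mean function (Cai and Yuan, 2011) and for testing it (Mostafaiy and Dawood, 2026; Patilea and Saidi, 2026). I know of no corresponding result for (2).

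Curves differ from vectors because their coordinates can coincide at exceptional instants. Such coincidences are well studied in probability (Chen et al., 2015), and they enter the limit theory of a specification test of Wang and Phillips (2012). For (2), a meeting of two curves gives no contrast that separates the hypotheses. Additivity needs four curves to occupy the corners of a rectangle at one instant, and $\mathcal A_k$ needs $2^{k+1}$ curves at the corners of a box. For covariates with roughness indices $H_1,\dots,H_p$, the relevant quantity is

$$\Gamma=(2^{k+1}-2)(H_1+\dots+H_p).\tag{3}$$

Three results are proved.

* If $\Gamma<1$ and the covariates are nondegenerate Gaussian processes observed completely, a tuning-free test of level $\alpha$ detects every fixed interaction at the root-$n$ scale. No error moments are needed (Theorem 3.2).
* If $\Gamma>1$ and the covariates have bounded densities, or if $\Gamma=1$ and they are fractional Brownian, no test of level $\alpha$ has power above $\alpha$ (Theorem 3.3).
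* On a grid, with Hölder effects, a common index $H$ and level conditional on the covariates, the detection exponent in the range $(0,1/2)$ is found exactly (Theorem 3.4). For this problem, it locates the passage from longitudinal to functional data.

Section 2 introduces cycles and box contrasts. Section 3 presents the test and the three theorems. Section 4 works out the case of two covariates, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Cycles and box contrasts

Put $r=2^{k+1}$ and $q=(r-2)p$. Since $p\ge k+1$ and $2^k\ge k+1$,

$$p(1-2^{-k})\ge k,\qquad\text{and also}\qquad rp(1-2^{-k})=q.\tag{4}$$

Let $E$ be a finite subset of a product of $p$ sets. For weights $w:E\to\mathbb R$, the $S$-marginal is $w_S(z)=\sum_{x\in E,\,x_S=z}w(x)$. A nonempty $E$ is a *$k$-cycle* if it carries weights, all nonzero, with $w_S=0$ whenever $|S|\le k$. Cycles extend the closed paths of Diliberto and Straus (1951). The *number of ties* in a coordinate is the number of points minus the number of distinct values of that coordinate.

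Boxes provide the basic example. Let $\pi$ map $\{1,\dots,p\}$ onto $\{1,\dots,k+1\}$, and let $x^0,x^1\in\mathbb R^p$. The *$\pi$-box* spanned by $x^0,x^1$ has the $r$ corners

$$x^\omega=\big(x_j^{\omega_{\pi(j)}}\big)_{j\le p},\qquad\omega\in\{0,1\}^{k+1}.$$

The corners with labels $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$ are $x^0$ and $x^1$. With $|\omega|=\sum_l\omega_l$, the *box contrast* is

$$\Delta_\pi m(t,x^0,x^1)=\sum_\omega(-1)^{|\omega|}m(t,x^\omega).$$

For $k=1$ and $p=2$, this is the classical interaction contrast of a two-way layout.

**Lemma 2.1.**

(a) *A $k$-cycle with $v$ points has $v\ge r$, and it has at least $(1-2^{-k})v\ge r-2$ ties in every coordinate.*

(b) *For every $J$ there is $\lambda_J\in(0,1]$, depending only on $J$ and $p$, with the following property. If $|E|\le J$ and $E$ contains no $k$-cycle, then*
$$\sum_{|S|=k}\|w_S\|_1\ge\lambda_J\|w\|_1\quad\text{for all }w.$$
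*Moreover, every $f:E\to\mathbb R$ equals $\sum_{|S|=k}f_S(x_S)$ with $\|f_S\|_\infty\le\|f\|_\infty/\lambda_J$.*

(c) *A continuous $m$ belongs to $\mathcal A_k$ if and only if $\Delta_\pi m\equiv0$ for every $\pi$.*

The bound $v\ge r$ is known for hierarchical models of contingency tables (Kahle, 2010). All three parts are proved in Section A.1.

Exchanging $x^0_j$ and $x^1_j$ for all $j\in\pi^{-1}(1)$ reverses the sign of a contrast. Hence, for continuous $g\notin\mathcal A_k$, there are $\pi$, $\eta>0$, a closed interval $I\subset(0,1)$ and closed cubes $Q^0,Q^1$, all with nonempty interior, such that

$$\Delta_\pi g\ge r\eta\quad\text{on }O=I\times Q^0\times Q^1.\tag{5}$$

## 3 Specification tests based on MDD

Three conditions on the covariates are used. The letters $c$ and $C$ denote positive constants whose values may change.

**(F)** $X(t)=A(\xi+W(t))$. Here $W_1,\dots,W_p$ are independent fractional Brownian motions with indices $H_j\in(0,1)$, and $\xi$ is an independent standard normal vector. The matrix $A$ is invertible, with $A_{jl}=0$ whenever $H_j\ne H_l$.

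**(G)** $X$ is Gaussian, $H_j\in(0,1)$, and for all $s,t$,
$$\operatorname{Cov}X(t)\succeq cI_p,\qquad \operatorname{Cov}(X(t)\mid X(s))\succeq c\operatorname{diag}(|t-s|^{2H_j}),$$
$$\mathbb E\,(X_{ij}(t)-X_{ij}(s))^2\le C|t-s|^{2H_j}.$$

**(R)** The $j$th coordinate of $X$ is almost surely Hölder continuous of every order below $H_j\in(0,1]$, and $X(t)$ has a density on $\mathbb R^p$ that is bounded uniformly in $t$.

Condition (F) implies (G), because $\operatorname{Var}(W_j(t)\mid W_j(s))\ge c|t-s|^{2H_j}$ (Pitt, 1978) and $A$ commutes with $\operatorname{diag}(|t-s|^{H_j})$. Condition (G) implies (R) by Kolmogorov's criterion. Independent stationary Ornstein–Uhlenbeck processes with smooth means added satisfy (G) with $H_j=1/2$.

### 3.1 MDD test for complete curves

For $v,v'\in\mathbb R^d$, let $K(v,v')=|v|+|v'|-|v-v'|$. Take a bounded pair $(Z,V)\in\mathbb R\times\mathbb R^d$ and an independent copy $(Z',V')$. The identity $\int(1-\cos\langle s,v\rangle)|s|^{-d-1}ds=c_d|v|$ (Székely et al., 2007, Lemma 1) shows that $K$ is positive semidefinite and that

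$$\mathbb E[ZZ'K(V,V')]=\frac1{c_d}\int_{\mathbb R^d}\frac{\big|\mathbb E[Z(e^{i\langle s,V\rangle}-1)]\big|^2}{|s|^{d+1}}\,ds.\tag{6}$$

If $\mathbb EZ=0$, this is $MDD^2(Z\mid V)$. The test applies (6) to the signs of box contrasts. It integrates over time, as do Freijeiro-González et al. (2022).

**Algorithm 3.1 (Sign-flip scheme for testing $\mathcal A_k$).**

1. Form $G=\lfloor n/r\rfloor$ disjoint groups of $r$ subjects without looking at the data. Label the members of group $b$ by $\omega\in\{0,1\}^{k+1}$.

2. For each $b$, each $\pi$ and each $u\in[0,1]$, find the first $t\ge u$ at which the points $X_{b,\omega}(t)$ are the correspondingly labeled corners of a $\pi$-box. Set
$$Z_b(\pi,u)=\operatorname{sign}\sum_\omega(-1)^{|\omega|}Y_{b,\omega}(t),$$
$$V_b(\pi,u)=\big(t,\ \arctan X_{b,\mathbf 0}(t),\ \arctan X_{b,\mathbf 1}(t)\big),$$
with the arctangent taken coordinatewise and $\operatorname{sign}0=0$. If there is no such $t$, set both to zero.

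3. Compute
$$h_{bb'}=\sum_\pi\int_0^1Z_b(\pi,u)Z_{b'}(\pi,u)\,K\big(V_b(\pi,u),V_{b'}(\pi,u)\big)\,du,\qquad T_n=\sum_{b\ne b'}h_{bb'}.$$

4. Reject $H_0$ if at most a fraction $\alpha$ of the vectors $e\in\{-1,1\}^G$ satisfy $\sum_{b\ne b'}e_be_{b'}h_{bb'}\ge T_n$.

**Theorem 3.2.**

(a) *Algorithm 3.1 has level $\alpha$ for every $n$.*

(b) *Suppose that the law of $X$ is equivalent to a law satisfying (G) with $\Gamma<1$. Fix any error law and any continuous $g\notin\mathcal A_k$. There is $C<\infty$ such that, for all $n$, all $m_0\in\mathcal A_k$ and all $\rho\in(0,1]$,*
$$\mathbb P(\text{Algorithm 3.1 does not reject})\le\frac{C}{n\rho^2}\qquad\text{when }m=m_0+\rho g.$$

In particular, the test is consistent against every continuous alternative. Its behavior does not depend on $m_0$, however irregular that function is.

### 3.2 Untestability at and above the threshold

**Theorem 3.3.** *Suppose that the law of $X$ is absolutely continuous with respect to a law satisfying either (R) with $\Gamma>1$, or (F) with $\Gamma=1$. Then, for every $n$, every continuous $m$ and every error law, every test of level $\alpha$ rejects with probability at most $\alpha$.*

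*If $m$ is bounded, the conclusion holds even when the level is required only for the given error law and for components with $\|F_S\|_\infty\le C\|m\|_\infty$. Here $C$ depends only on $p$ and $\min_jH_j$.*

Under (F), therefore, **$\mathcal A_k$ is testable if and only if $\Gamma<1$**.

The proof shows that every continuous function on the graphs of finitely many sample curves extends to a member of $\mathcal A_k$. This step uses the duality between superpositions and marginals of measures (Sternfeld, 1978). The passage to power uses a resampling device familiar from distribution-free inference (Barber, 2020; see also Shah and Peters, 2020).

### 3.3 Data measured at finitely many time instants

On a finite grid, continuously distributed covariates have no ties, and the proof of Theorem 3.3 applies whatever their roughness. Some restriction on the effects is then unavoidable. The next result shows how much is needed.

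Let the curves be observed at $t_u=u/\mathcal T$, $u=1,\dots,\mathcal T$, where $\mathcal T=\lceil n^\tau\rceil$ and $\tau>0$. For $0<\beta<1$, let $\mathcal A_k(\beta)$ consist of the members of $\mathcal A_k$ that have components satisfying

$$|F_S(t,z)-F_S(t,z')|\le\|z-z'\|_\infty^\beta.$$

Let $\mathcal E$ be the class of centered error laws with $\operatorname{Var}\varepsilon(t)\le1$ for all $t$. The covariance is otherwise arbitrary. A test has *conditional level* $\alpha$ if, for every fixed value of the covariate sample, it rejects with probability at most $\alpha$ for all $m\in\mathcal A_k(\beta)$ and all error laws in $\mathcal E$.

With the convention that division by zero gives $\infty$, define

$$\gamma^*=\max\left\{\frac\beta k,\ \min\left\{\frac{\beta(r+\tau)}{q+2\beta},\ \frac{\beta r}{(q+2\beta-1/H)_+}\right\}\right\}.\tag{7}$$

**Theorem 3.4.** *Assume (G) with $H_1=\dots=H_p=H$. Let $g\notin\mathcal A_k$ be bounded and Lipschitz on $[0,1]\times\mathbb R^p$, and let $0<\gamma<1/2$.*

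(a) *If $\gamma<\gamma^*$, there are tests of conditional level $\alpha$ whose power against $m_0+n^{-\gamma}g$ tends to one, uniformly over $m_0\in\mathcal A_k(\beta)$ and over $\mathcal E$. The tests may depend on $g,\beta,\gamma$ and $H$.*

(b) *If $\gamma>\gamma^*$, there is a sequence of Gaussian error laws in $\mathcal E$ under which every sequence of tests of conditional level $\alpha$ has power at most $\alpha+o(1)$ against $n^{-\gamma}g$.*

The term $\beta/k$ comes from fitting the null model at a single instant. The other two terms come from approximate boxes. Their number is limited first by the grid and then by how fast the covariates move.

## 4 Results for two covariates

Take $k=1$ and $p=2$, so that $r=q=4$. For sufficiently large $\tau$, formula (7) shows that every $\gamma<1/2$ is detectable exactly when $\beta\ge\beta^*=(4-1/H)_+/6$. Table 1 combines this with Theorems 3.2 and 3.3.

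| $H$ | Testable from complete curves without smoothness | $\beta^*$ | $\gamma^*$ for large $\tau$ and $\beta<\beta^*$ |
|---|---|---|---|
| $3/4$ | no | $4/9$ | $6\beta/(4+3\beta)$ |
| $1/2$ | no | $1/3$ | $2\beta/(1+\beta)$ |
| $1/3$ | no | $1/6$ | $4\beta/(1+2\beta)$ |
| $1/4$ | no | $0$ | – |
| below $1/4$ | yes | $0$ | – |

*Table 1: Testing additivity with two covariates satisfying (F) with a common index $H$.*

The simulated covariates of Freijeiro-González et al. (2022) have exponential covariance, which corresponds to $H=1/2$. For independent covariates of that kind, additivity cannot be tested without restricting the effects. With Hölder effects of order $\beta<1/3$,

$$\gamma^*=\begin{cases}\beta,&\tau\le2\beta,\\[2pt] \beta(4+\tau)/(4+2\beta),&2\beta\le\tau\le4/(1+\beta),\\[2pt] 2\beta/(1+\beta),&\tau\ge4/(1+\beta).\end{cases}$$

There are thus two transitions between longitudinal and functional data. Up to $n^{2\beta}$ instants, the exponent is the one attained with a single instant. Beyond $n^{4/(1+\beta)}$ instants, refining the grid no longer improves it.

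## 5 Discussion

Whether the additive formulation can be checked without estimation depends on the covariate paths. Very rough paths generate their own factorial designs, and these yield exact tests. Smooth and Brownian paths do not, and no other statistic can compensate. The threshold also governs discrete observation, since it is the point at which the required smoothness $\beta^*$ reaches zero.

The results have the following limits.

* Theorem 3.3 concerns tests that are valid for every covariate law, and its proof uses finitely supported laws. It does not exclude tests that exploit a known or restricted covariate distribution.
* Theorem 3.4 concerns conditional level. Its lower bound is not claimed for tests that are valid only on average over the design. The cases $\gamma=\gamma^*$ and $\gamma\ge1/2$ are not treated.
* The positive results assume that the covariates are measured without error.
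* The constant in Theorem 3.2 may be large, and no numerical study has been carried out.

## A Appendix

### A.1 Proof of Lemma 2.1

(a) Use induction on $k\ge0$. A $0$-cycle has nonzero weights with sum zero, so it has at least two points. For $k\ge1$, every nonempty slice $\{x_j=z\}$ of a $k$-cycle is a $(k-1)$-cycle, and so has at least $2^k$ points. Each coordinate therefore takes at most $2^{-k}v$ values. Some coordinate takes at least two values, which gives $v\ge2^{k+1}$.

(b) The map $w\mapsto(w_S)_{|S|=k}$ is injective, because the support of a nonzero element of its kernel would be a $k$-cycle. Up to relabeling, there are finitely many such maps with $|E|\le J$. This gives $\lambda_J$. The second assertion is the dual statement.

(c) If $|S|=k$, some $l$ lies outside $\pi(S)$. Flipping $\omega_l$ preserves $F_S(t,x^\omega_S)$ and reverses its sign in the contrast. Hence $\Delta_\pi$ vanishes on $\mathcal A_k$.

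Conversely, write $m=\sum_Sm_S$ over all subsets $S$, where

$$m_S(t,x_S)=\sum_{R\subset S}(-1)^{|S\setminus R|}m(t,x_R,0_{R^c}).$$

Each $m_S$ is continuous and vanishes if $x_j=0$ for some $j\in S$. It follows that

$$\Delta_\pi m(t,0,x)=(-1)^{k+1}\sum_{S:\,\pi(S)=\{1,\dots,k+1\}}m_S(t,x_S).$$

Suppose $m\notin\mathcal A_k$. Take $S$ minimal among the sets with $|S|>k$ and $m_S\not\equiv0$. Choose $t$, and $x$ vanishing outside $S$, with $m_S(t,x_S)\ne0$. Choose $\pi$ mapping $S$ onto $\{1,\dots,k+1\}$. Only the term for $S$ survives, so the contrast is nonzero. ∎

### A.2 Ties among covariate curves

The following bound is used repeatedly. Let $(U_a)$ be a Gaussian vector with covariance at least $\operatorname{diag}(\sigma_a^2)$. Partition the indices into classes and choose one reference index in each class. Then

$$\mathbb P(\text{the values in each class have diameter at most }\delta)\le\prod_{a\text{ not a reference}}\min(1,\delta/\sigma_a).\tag{8}$$

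To see this, write $U$ as a vector of independent $N(0,\sigma_a^2)$ variables plus an independent remainder. Then condition on the remainder and on the references.

For $O$ as in (5), say that $r$ labeled curves form a *$\delta$-box in $O$ at $t$* if two conditions hold:

* $(t,X_{\mathbf 0}(t),X_{\mathbf 1}(t))\in O$;
* each $X_\omega(t)$ lies within sup-distance $\delta$ of corner $\omega$ of the $\pi$-box spanned by $X_{\mathbf 0}(t)$ and $X_{\mathbf 1}(t)$.

In every coordinate, this creates two classes of $r/2$ values, each of diameter at most $2\delta$. Under (G), the density of $X(t)$ is bounded above, and bounded below on compact sets, uniformly in $t$. Hence, for $t\in I$ and $\delta\le1$,

$$\mathbb P(\delta\text{-box in }O\text{ at }t)\asymp\delta^q.\tag{9}$$

**Lemma A.1.** *Assume (G) with $\Gamma<1$. For every $\pi$ and every product $O$ of the form in (5), $r$ independent curves form an exact $\pi$-box in $O$ with positive probability.*

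*Proof.* Let $L_\delta$ be the Lebesgue measure of the set of instants with a $\delta$-box in $O$. By (9), $\mathbb EL_\delta\ge c\delta^q$. Conditioning on the values at $s$ and applying (8) at $t$ gives

$$\mathbb EL_\delta^2\le C\delta^{2q}\int_I\int_I|t-s|^{-\Gamma}\,ds\,dt\le C\delta^{2q}.$$

By the Cauchy–Schwarz inequality, a $\delta$-box occurs with probability at least some $c>0$ that does not depend on $\delta$. These events decrease as $\delta\downarrow0$. On their intersection, compactness and continuity give an exact box. ∎

A *tie pattern* on $N$ curves specifies a partition of $\{1,\dots,N\}$ for each coordinate. It *occurs at $t$* if $X_{ij}(t)=X_{i'j}(t)$ whenever $i$ and $i'$ share a class of the $j$th partition. If that partition has $N-d_j$ classes, the *cost* of the pattern is $\sum_jd_jH_j$.

**Lemma A.2.** *Under (R), a pattern of cost greater than one almost surely occurs at no instant. Under (F), the same holds for cost equal to one.*

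Polarity in the critical dimension is known for identically distributed components (Talagrand, 1998; Dalang et al., 2017). The proof below allows different indices. It adapts Lévy's scaling argument for the area of planar Brownian motion.

*Proof.* Suppose the cost exceeds one. Choose $H_j'<H_j$ with $\sum_jd_jH_j'>1$. Restrict to the event that all paths and their $H_j'$-Hölder constants are bounded by $R$. An occurrence then forces approximate ties, of precision $2Rh^{H_j'}$ in coordinate $j$, at some point of a grid of mesh $h$. By the density bound, this has probability at most $C_Rh^{-1+\sum_jd_jH_j'}$. Let $h\to0$ and then $R\to\infty$.

Now assume (F) and cost one. Collect the $d=\sum_jd_j$ differences between class members and their references. They form a process $D_0+D(t)$ in $\mathbb R^d$, where $D_0$ has a density and is independent of $D$. It suffices to show that $D([0,1])$ is almost surely Lebesgue null.

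The process $D$ is defined on $[0,\infty)$ and has stationary increments. Rescaling time by $a$ acts on its law as a diagonal matrix with determinant $a^{\sum_jd_jH_j}=a$. Write $|\cdot|$ for Lebesgue measure. Gaussian suprema have all moments, so $\mathbb E|D([0,1])|<\infty$. For every integer $a\ge1$,

$$\mathbb E|D([0,a])|=a\,\mathbb E|D([0,1])|=\sum_{l=0}^{a-1}\mathbb E|D([l,l+1])|.$$

Thus the images of distinct unit intervals almost surely have null intersection.

Put $I_l=[2l,2l+1]$ and fix $l<l'$. Take a smooth, compactly supported $\phi$ that equals $0$ on $[0,2l+1]$ and $1$ on $I_{l'}$. It belongs to the Cameron–Martin space of every fractional Brownian motion, because $\phi(0)=0$ and $\int|\hat\phi(s)|^2|s|^{2H+1}ds<\infty$. The process $D$ is a surjective linear image of the underlying motions. Hence $D+z\phi$ and $D$ have equivalent laws for each $z\in\mathbb R^d$, and

$$|D(I_l)\cap(D(I_{l'})+z)|=0\quad\text{almost surely.}$$

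Integration over $z$ gives $|D(I_l)|\,|D(I_{l'})|=0$ almost surely. The infinitely many events $\{|D(I_l)|>0\}$ are therefore pairwise disjoint up to null sets. They have a common probability, which must be zero. ∎

### A.3 Proof of Theorem 3.2

Write $\bar\varepsilon_b=\sum_\omega(-1)^{|\omega|}\varepsilon_{b,\omega}$. This is the difference $U_b-U_b'$ of two independent, identically distributed continuous processes.

#### A.3.1 Analysis under the null hypothesis

By Lemma 2.1(c), the response contrast equals $\bar\varepsilon_b(t)$ at every box instant. These instants depend only on the covariates. Given the covariates, the processes $\bar\varepsilon_b$ are independent and symmetric.

Hence $(e_be_{b'}h_{bb'})$ has the same law as $(h_{bb'})$ for every $e$. The rejection probability is therefore the expected fraction of the $2^G$ sign-flipped arrays that step 4 rejects. That fraction is always at most $\alpha$. This proves (a).

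#### A.3.2 Analysis under the alternatives

Choose $R$ with $\mathbb P(\|U_b\|_\infty\le R)\ge1/2$. Cover $[-R,R]$ by at most $2R/x+1$ disjoint half-open intervals of length $x$. The Cauchy–Schwarz inequality gives

$$\mathbb P(|\bar\varepsilon_b(t)|<x)\ge\frac1{4(2R/x+1)}.$$

By symmetry, uniformly in $t$ and $x>0$,

$$\mathbb E\operatorname{sign}(x+\bar\varepsilon_b(t))\ge\mathbb P(|\bar\varepsilon_b(t)|<x)\ge c\min(x,1).\tag{10}$$

Take $\pi$ and $O$ from (5), and a smaller product $O'$ in the interior of $O$. Identify these sets with their images under the arctangent map of step 2. Let $\phi\ge0$ be smooth, supported in $O$ and positive on $O'$. Then $\phi(0)=0$.

By Lemma A.1 and the equivalence of laws, with positive probability a group forms a $\pi$-box in $O'$ at some $t^*>0$. For $u$ slightly below $t^*$, the first box instant after $u$ lies in $[u,t^*]$. Continuity then gives $\phi(V_b(\pi,u))>0$. Thus

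$$\int_0^1\mathbb E\,\phi(V_b(\pi,u))\,du>0.$$

Whenever $\phi(V_b(\pi,u))>0$, the response contrast is $\rho\Delta_\pi g+\bar\varepsilon_b(t)$ with $\Delta_\pi g\ge r\eta$. Conditioning on the covariates and using (10),

$$\int_0^1\mathbb E\big[Z_b(\pi,u)\,\phi(V_b(\pi,u))\big]\,du\ge c\rho.$$

Fourier inversion gives $\phi(v)=\int\hat\phi(s)(e^{i\langle s,v\rangle}-1)\,ds$ with $\hat\phi$ rapidly decreasing. By (6) and the Cauchy–Schwarz inequality,

$$(\mathbb E[Z\phi(V)])^2\le C\,\mathbb E[ZZ'K(V,V')].$$

The other maps $\pi$ contribute nonnegative terms. Jensen's inequality therefore yields

$$\theta:=\mathbb Eh_{12}\ge c\rho^2.$$

Since $K$ is positive semidefinite and the $V_b$ are bounded, $h_{bb'}=\langle\Phi_b,\Phi_{b'}\rangle$ for independent, identically distributed Hilbert space elements with $\|\Phi_b\|^2\le\kappa=\kappa(p)$. Also $\theta=\|\mathbb E\Phi_1\|^2$. The variance formula for U-statistics gives

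$$\mathbb ET_n=G(G-1)\theta,\qquad\operatorname{Var}T_n\le4G^3\kappa\theta+2G^2\kappa^2.$$

Under uniformly random signs, the statistic in step 4 has mean zero and variance at most $2G^2\kappa^2$. So the test rejects whenever $T_n\ge\kappa G\sqrt{2/\alpha}$. If $G\theta$ exceeds a sufficiently large constant, Chebyshev's inequality bounds the probability of not rejecting by $C/(G\theta)\le C/(n\rho^2)$. Otherwise $n\rho^2$ is bounded, and the claim holds after enlarging $C$. ∎

### A.4 Proof of Theorem 3.3

Draw $N$ independent covariate curves $x_1,\dots,x_N$, and put $E_t=\{x_1(t),\dots,x_N(t)\}$. By Lemma 2.1(a), a $k$-cycle in $E_t$ produces a tie pattern of cost at least $\Gamma$. There are finitely many patterns. By Lemma A.2 and absolute continuity, almost surely no $E_t$ contains a $k$-cycle.

For the same reason, there are never more than $1/\min_jH_j$ simultaneous ties. So at each instant at most $J=\lceil2/\min_jH_j\rceil$ curves are involved in ties. Every other point is alone in each of its projections. Lemma 2.1(b) gives

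$$\sum_{|S|=k}\|w_S\|_1\ge\lambda_J\|w\|_1\qquad\text{for all }t\text{ and all }w:E_t\to\mathbb R.\tag{11}$$

*Superposition.* Let $\mathcal K=\{(t,x):x\in E_t\}$, and let $\mathcal K_S$ be its image under $(t,x)\mapsto(t,x_S)$. These sets are compact. Consider the operator

$$\mathcal L:\bigoplus_{|S|=k}C(\mathcal K_S)\to C(\mathcal K),\qquad(F_S)\mapsto\sum_SF_S(t,x_S),$$

with the maximum norm on the direct sum. Its adjoint sends a signed measure $\mu$ to its projections $(\mu_S)$.

Let $\nu$ be the time marginal of $|\mu|$. Split $\mathcal K$ into the $N$ Borel pieces

$$\{(t,x_i(t)):x_i(t)\ne x_l(t)\text{ for all }l<i\}.$$

The Radon–Nikodym theorem on each piece gives $\mu(dt,dx)=\nu(dt)\,w^t(dx)$, with weights $w^t$ on $E_t$. Every projection retains $t$, so (11) implies

$$\sum_S\|\mu_S\|=\int\sum_S\|w^t_S\|_1\,\nu(dt)\ge\lambda_J\int\|w^t\|_1\,\nu(dt)=\lambda_J\|\mu\|.$$

If the adjoint of a bounded operator between Banach spaces is bounded below by $\lambda$, then the image of the open unit ball contains the open ball of radius $\lambda$ (Rudin, 1991, Theorem 4.13). Thus $m=\sum_SF_S$ on $\mathcal K$, with $\|F_S\|_\infty\le2\lambda_J^{-1}\sup_{\mathcal K}|m|$. Tietze's theorem extends the $F_S$ without increasing their norms. This gives $m_N\in\mathcal A_k$ that agrees with $m$ along all $N$ curves.

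*Resampling.* Let $P_N$ be the uniform law on these curves. Under $P_N$, the functions $m$ and $m_N$ generate the same data. A test $\varphi$ of level $\alpha$ therefore satisfies $\mathbb E_{P_N,m}\varphi\le\alpha$.

Average this inequality over $x_1,\dots,x_N$. The $n$ indices drawn from $\{1,\dots,N\}$ are distinct with probability at least $1-n^2/N$. Given that they are distinct, the data have the original law. Hence $(1-n^2/N)\,\mathbb E\varphi\le\alpha$. Let $N\to\infty$. The error law was never changed and $\lambda_J$ does not depend on $N$, which proves the last assertion too. ∎

### A.5 Proof of Theorem 3.4(a)

Put $\rho=n^{-\gamma}$ and

$$\Psi(a,H)=r-qa+\min(\tau,a/H).$$

The number $\gamma$ is below the inner minimum in (7) exactly when $\Psi(\gamma/\beta,H)>2\gamma$. It is above that minimum exactly when $\Psi(\gamma/\beta,H)<2\gamma$.

The tests are linear and allow for the largest possible bias, as in Armstrong and Kolesár (2018). From the covariates, choose weights $w_i$, grid instants $s_i$ and a number $b$ such that

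$$\Big|\sum_iw_im_0(s_i,X_i(s_i))\Big|\le b\qquad\text{for all }m_0\in\mathcal A_k(\beta).$$

Reject when $\sum_iw_iY_i(s_i)>b+\|w\|_2/\sqrt\alpha$. By Chebyshev's inequality, the conditional level is $\alpha$. The power tends to one uniformly provided that

$$\frac{\rho\sum_iw_ig(s_i,X_i(s_i))}{b+\|w\|_2}\longrightarrow\infty\quad\text{in probability.}\tag{12}$$

Fix $\pi,\eta$ and $O$ as in (5).

#### A.5.1 The case $\gamma<\beta/k$

Take $a\in(\gamma/\beta,1/k)$, $\delta=n^{-a}$ and a grid instant $s\in I$. Let $Q$ be a cube that contains all corners of all boxes in $O$. Divide each side of $Q$ into $O(1/\delta)$ intervals of length at most $\delta$. Let $\mathcal V$ be the space of sums $\sum_{|S|=k}f_S(x_S)$, with each $f_S$ constant on the resulting cells. Then $\dim\mathcal V\le C\delta^{-k}=o(n)$.

For the subjects with $X_i(s)\in Q$, let $w$ be the least squares residual of the values $g(s,X_i(s))$ on $\mathcal V$. Give the other subjects weight zero, and put $s_i=s$. Then $\sum_iw_ig(s,X_i(s))=\|w\|_2^2$. On $Q$, each $m_0(s,\cdot)$ is uniformly within $C\delta^\beta$ of a member of $\mathcal V$. So one may take $b=C\delta^\beta\sqrt n\,\|w\|_2$.

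Each $f\in\mathcal V$ has zero box contrasts. By (5), every box spanned by points of $Q^0$ and $Q^1$ has a corner in

$$B_f=\{x\in Q:|g(s,x)-f(x)|\ge\eta\}.$$

If the spanning points are independent and uniform, each corner is uniform on a fixed rectangle. So $B_f$ has volume at least $c$, and $\mathbb P(X(s)\in B_f)\ge c$ uniformly in $f$.

Each $B_f$ is a union of two sets of the form $\{x\in Q:\pm(f(x)-g(s,x))\ge\eta\}$. Hence the class $\{B_f\}$ has VC dimension $O(\dim\mathcal V)$. For a class of VC dimension $v$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). Thus, with probability tending to one, every $B_f$ contains at least $cn$ sample points, and $\|w\|_2^2\ge cn$.

The ratio in (12) is then at least $c\rho/(\delta^\beta+n^{-1/2})$, which diverges.

#### A.5.2 The case $\beta/k\le\gamma<\gamma^*$

Choose $a>\gamma/\beta$ with $\Psi(a,H)>2\gamma$, and put $\delta=n^{-a}$. Then $n\delta^k\le1$. Select $\mathcal T'\asymp\min(\mathcal T,\delta^{-1/H})$ grid instants in $I$, at mutual distances at least $c/\mathcal T'$.

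Let $M_1$ count the pairs, consisting of a labeled $r$-tuple of distinct subjects and a selected instant, that give a $\delta$-box in $O$. Let $M_2$ count the ordered pairs of such boxes that share a subject, including the diagonal. By (9),

$$\mu:=\mathbb EM_1\asymp n^r\mathcal T'\delta^q\asymp n^{\Psi(a,H)}.$$

To bound $\mathbb EM_2$, condition on the values of a first box at its instant $s$. Consider a second candidate at $t$ with $f\le r-1$ new subjects. In each of its $2p$ classes, take an old subject as reference if there is one.

Let $v$ count the entries of new subjects that are not references. A class with $f'$ new subjects contributes $\min(f',2^k-1)\ge(1-2^{-k})f'$ to $v$. Hence $v\ge kf$ by (4). By (8), the conditional probability of the second box is at most

$$C\delta^v\min\big(1,\delta|t-s|^{-H}\big)^{q-v}.$$

For $0\le l\le q$, the sum over the selected instants satisfies

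$$\sum_t\min\big(1,\delta|t-s|^{-H}\big)^l\le1+C\sum_{u=1}^{\mathcal T'}\big(\delta(\mathcal T'/u)^H\big)^l\le C\big(\log n+\mathcal T'\delta^l\big).$$

For $lH<1$ this follows by direct summation. For $lH\ge1$ it follows from $\delta(\mathcal T')^H\le C$. There are $O(n^f)$ candidates with $f$ new subjects, and $n^f\delta^v\le1$. Therefore

$$\mathbb EM_2\le C\mu(\log n+\mu/n).$$

Candidates with disjoint subjects are independent, so $\operatorname{Var}M_1\le\mathbb EM_2=o(\mu^2)$. By Turán's theorem, there are $M\ge M_1^2/M_2$ boxes with pairwise disjoint subjects. Thus

$$1/M=O_P(\mu^{-1}\log n+n^{-1}).$$

Since $\Psi(a,H)>2\gamma$ and $\gamma<1/2$, it follows that $\rho^2M\to\infty$ in probability.

Give the members of these boxes the weights $(-1)^{|\omega|}$, at the instants of their boxes. Give all other subjects weight zero. Then one may take $b=CM\delta^\beta$, and

$$\|w\|_2=\sqrt{rM},\qquad\sum_iw_ig(s_i,X_i(s_i))\ge M(r\eta-C\delta).$$

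As $\rho/\delta^\beta\to\infty$, condition (12) holds. ∎

### A.6 Proof of Theorem 3.4(b)

The interaction is split into a member of $\mathcal A_k(\beta)$ and a sparse remainder that the errors hide.

Since $\gamma>\gamma^*$, there are $a\in(1/k,\gamma/\beta)$ and $H'<H$ with $\Psi(a,H')<2\gamma$. For $l\ge0$, put $\delta_l=3^{-l}n^{-a}$. Partition $(0,1]$ into dyadic intervals whose length is the largest power of two not exceeding $\delta_l^{1/H'}$. The intervals that contain a grid instant are the *blocks of level $l$*. They are nested across levels, and there are at most $C\min(\mathcal T,\delta_l^{-1/H'})$ of them. Let $s_B$ be the first grid instant in block $B$.

*Step 1: labels.* On a block $B$ of level $l$, call subjects $i,i'$ *$j$-close* if

$$|X_{ij}(s_B)-X_{i'j}(s_B)|\le3\delta_l.$$

Join two subjects if they are $j$-close for at least $k$ values of $j$, and take connected components. Within each component, the *$j$-clusters* are the connected classes of the $j$-closeness relation. The *label* of a subject is the vector of its $p$ clusters.

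Let $\Omega_n$ be the event that both of the following hold.

1. For all $l$, every coordinate of every curve oscillates by at most $\delta_l$ on every block of level $l$.
2. Every component of level $0$ has at most $J$ subjects.

For the first, fix $H''\in(H',H)$. By Fernique's theorem, all $H''$-Hölder constants in the sample are at most $\log n$ with probability tending to one. For large $n$, $\delta_l^{H''/H'}\log n\le\delta_l$ for all $l$.

For the second, a union bound over trees on $J+1$ subjects bounds the failure probability by $C\mathcal Tn^{J+1}\delta_0^{kJ}$. Since $ak>1$, this tends to zero for a sufficiently large fixed $J$. Thus $\mathbb P(\Omega_n)\to1$.

Work on $\Omega_n$. Closeness on a block of level $l+1$ implies closeness on its parent, because $3\delta_{l+1}+2\delta_l=3\delta_l$. So components and clusters refine as $l$ grows, and all of them have at most $J$ members.

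*Step 2: cycles are rare.* Call a component *bad* if its set of labels contains a $k$-cycle. By Lemma 2.1(a), it then contains $v\in[r,J]$ subjects with at least $(1-2^{-k})v$ approximate ties in each coordinate, of precision $3J\delta_l$. By (8) and (4), for each block of level $l$,

$$\mathbb E\big[\#\{\text{subjects in bad components}\};\,\Omega_n\big]\le C\sum_{v=r}^J\Big(n\delta_l^{p(1-2^{-k})}\Big)^v\le Cn^r\delta_l^q.\tag{13}$$

*Step 3: the null regression function.* For a grid instant $t$ in a block $B$ of level $l$, let

$$g_l(i,t)=\rho\,g(s_B,X_{i^*}(s_B)),$$

where $i^*$ is the smallest index with the same label as $i$. Since $g$ is Lipschitz,

$$|g_l(i,t)-\rho g(t,X_i(t))|\le C\rho\delta_l.$$

Put $D_0=g_0$ and $D_l=g_l-g_{l-1}$. Then

$$\rho g(t,X_i(t))=\sum_{l\ge0}D_l(i,t),\qquad|D_l|\le C\rho3^{-l}.$$

On a block of level $l$, the term $D_l$ is constant in $t$. By the refinement in Step 1, it depends on $i$ only through its label.

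On each component that is not bad, Lemma 2.1(b) writes $D_l=\sum_{|S|=k}f_{l,S}$. Here $f_{l,S}$ depends only on the $S$-part of the label, and $|f_{l,S}|\le C\rho3^{-l}$. On bad components, set $f_{l,S}=0$.

Two subjects whose labels have different $S$-parts fail to be $j$-close for some $j\in S$. This holds whether or not they lie in the same component. Consequently

$$\|X_{iS}(t)-X_{i'S}(t)\|_\infty\ge\delta_l$$

throughout the block. At each grid instant, $f_{l,S}$ is therefore a well-defined function of $X_{iS}(t)$, with $\beta$-Hölder constant at most $C\rho3^{-l}\delta_l^{-\beta}$. The sum over $l$ has Hölder constant at most

$$Cn^{a\beta-\gamma}\sum_{l\ge0}3^{-l(1-\beta)}\longrightarrow0.$$

Extend this sum to $\mathbb R^k$ with the same Hölder constant by McShane's formula, and interpolate linearly in time. For large $n$ this gives $m_X\in\mathcal A_k(\beta)$, depending on the covariate sample, such that on the grid

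$$\rho g(t,X_i(t))-m_X(t,X_i(t))=\sum_l\sum_{B\text{ of level }l}R_{i,l,B}\,\mathbb I(t\in B).\tag{14}$$

Here $R_{i,l,B}$ is the value of $D_l$ if $i$ lies in a bad component of $B$, and zero otherwise.

*Step 4: the error law.* With independent standard normal variables $\xi_{l,B}$, define on the grid

$$\varepsilon(t)=\sum_{l\ge0}2^{-l-1}\sum_{B\text{ of level }l}\xi_{l,B}\,\mathbb I(t\in B),$$

and interpolate linearly. This Gaussian law belongs to $\mathcal E$ and does not depend on the covariates.

Condition on the covariate curves. By (14), passing from $m_X$ to $\rho g$ amounts to shifting $\xi_{i,l,B}$ by $2^{l+1}R_{i,l,B}$. The Kullback–Leibler divergence between the two response laws is thus at most

$$\mathrm{KL}=\tfrac12\sum_{i,l,B}4^{l+1}R_{i,l,B}^2.$$

By (13),

$$\mathbb E[\mathrm{KL};\Omega_n]\le C\rho^2n^r\sum_{l\ge0}(4/9)^l\,\delta_l^q\min\big(\mathcal T,\delta_l^{-1/H'}\big).$$

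If $\tau\le a/H'$, bound the minimum by $\mathcal T$. Otherwise $\Psi(a,H')<2\gamma<1$ forces $q>1/H'$, so $\delta_l^{q-1/H'}$ decreases with $l$. In both cases,

$$\mathbb E[\mathrm{KL};\Omega_n]\le Cn^{\Psi(a,H')-2\gamma}\longrightarrow0.$$

For the given covariates, a test of conditional level $\alpha$ rejects with probability at most $\alpha$ under $m_X$. By the inequalities of Pinsker and Jensen, its power against $\rho g$ is at most

$$\alpha+\mathbb P(\Omega_n^c)+\sqrt{\mathbb E[\mathrm{KL};\Omega_n]/2}=\alpha+o(1).\qquad∎$$
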